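\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for Extended Regularized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Siegel and Xu for the extended regularized dual averaging (XRDA) method. The key observation is that the averaging step of XRDA replaces a convex model of the objective by a convex combination of the model and one of its tangents. The result lies between the tangent and the model, and these two inequalities yield the theorem after completing one square. The proof covers the full range of parameters and gives the same constants.
\end{abstract}

\section{Introduction}
Many problems in machine learning ask for the minimizer of $f=F+G$, where $F$ is a convex loss accessed through sampled subgradients and $G$ is a convex regularizer such as the $\ell^1$-norm. Methods for such problems typically take a forward step in $F$ and then a backward (proximal) step in $G$. The length of the backward step determines how much structure, for instance sparsity, the iterates inherit from $G$. The extended regularized dual averaging (XRDA) method of Siegel and Xu \cite{SX} makes this length adjustable. Our purpose is to simplify the proof that it converges.

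In its simplest Euclidean form, the method reads
\begin{equation}
\begin{split}
 x_{n+\frac12}&=(1-\mu_n)x_{n-\frac12}+\mu_nx_n-s_ng_n,\\
 x_{n+1}&=\arg\min_x\Big(\gamma_{n+1}G(x)+\tfrac12\|x-x_{n+\frac12}\|^2\Big),
\end{split}
\end{equation}
where $g_n$ is a sampled subgradient of $F$ at $x_n$ and $\gamma_{n+1}=(1-\mu_n)\gamma_n+s_n$. The choice $\mu_n=1$ is forward-backward splitting, and $\mu_n=0$ is the regularized dual averaging (RDA) method of Xiao \cite{Xiao}, which builds on Nesterov's dual averaging \cite{Nesterov09}. Theorem 1 of \cite{SX} shows that a single error bound holds for every choice of $\mu_n\in[0,1]$.

The only proof we know of the full theorem is the original one. It works with an unrolled form of the iteration, which involves a subgradient of $G$ at each past iterate. The error is split into a linearized and a non-linearized part, and the first part is summed by parts into a double sum. Each inner sum is bounded by applying a lemma of \cite{Nesterov09} to a modified subproblem. The resulting multiples of $G$ and of the Bregman distance at all past iterates are then collected and compared.

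We avoid the unrolling, the splitting, the double sum and the collection of terms. Instead we observe that XRDA maintains a convex model $L_n$, with a tangent $T_n\le L_n$ at $x_n$, and that a step of the method is
\begin{equation}
 L_{n+1}=(1-\mu_n)L_n+\mu_nT_n+s_n\ell_n,
\end{equation}
where $\ell_n$ is the usual lower bound built from $g_n$. Hence $L_{n+1}-s_n\ell_n$ lies between $T_n$ and $L_n$. From this point on the parameters $\mu_n$ and $\gamma_n$, which are what distinguishes XRDA, play no role, and a few lines finish the argument.

The tools we use are classical. Bounding a model from above and its minimum from below is Nesterov's technique of estimate sequences \cite{Nesterov04}. The tangent $T_n$ is the aggregate linearization of bundle methods, where it is a familiar principle that a new model need only dominate this tangent and the new cut \cite{Kiwiel,CL}. The closest earlier analysis is that of Ito and Fukuda \cite{IF} (see also \cite{Ito}). They treat mirror descent, dual averaging and mixtures of the two through a common property of their models. Their setting is deterministic, and their non-smooth problem class linearizes the whole objective. McMahan \cite{McMahan} showed that forward-backward splitting differs from RDA by linearizing the past copies of $G$. His regret analysis, and that of Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}, handle a composite term by shifting it by one index, and the function $r_n$ in our proof is a compact form of this device. Related unifications are due to Juditsky, Kwon and Moulines \cite{JKM}, for a constraint set and a fixed regularizer, and to Fang, Harvey, Portella and Friedlander \cite{FHPF}, for mirror descent averaged with its starting point. Our contribution is the description of XRDA as averaging a model with its tangent, and the short proof which results from it.

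Section \ref{setup} fixes the notation. Section \ref{models} describes the two classical methods in terms of models, and Section \ref{xrda} states and proves the theorem. We end with some brief remarks.

\section{Notation and Setup}\label{setup}
We work in the setting of \cite{SX}. Let $V$ be a Banach space with dual $V^*$, and let $A\subset V$ be closed and convex with interior $A^o$. (A set such as the simplex is first restricted to its affine hull.) The problem is to minimize $f=F+G$ over $A$, where $F,G:V\to\mathbb R\cup\{\infty\}$ are proper and convex and $F$ is finite on $A$.

The mirror function $\phi$ is infinite outside $A$, differentiable on $A^o$, and $\sigma$-strongly convex:\footnote{The factor $\lambda(1-\lambda)$ is missing from the definition printed in \cite{SX}. This is a misprint, as the case $\lambda=0$ shows.}
\[
 \phi(\lambda z+(1-\lambda)x)\le\lambda\phi(z)+(1-\lambda)\phi(x)-\frac\sigma2\lambda(1-\lambda)\|z-x\|_V^2,\qquad 0\le\lambda\le1.
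\]
Subtracting $\phi(x)$, dividing by $\lambda$ and letting $\lambda\to0$ gives the usual bound on the Bregman distance,
\begin{equation}\label{strong}
 D_\phi(z,x):=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle\ge\frac\sigma2\|z-x\|_V^2,\qquad x\in A^o.
\end{equation}

The method starts from a point $x_1\in A^o$ which minimizes $G$. We replace $\phi$ by $D_\phi(\cdot,x_1)$ and $G$ by $G-G(x_1)$. This changes neither $D_\phi$ nor differences of values of $f$, and we check in Section \ref{xrda} that it does not change the iterates. Thus we may assume
\begin{equation}\label{normal}
 \phi=D_\phi(\cdot,x_1)\ge0,\qquad G\ge0,\qquad \phi(x_1)=G(x_1)=0,\qquad\nabla\phi(x_1)=0.
\end{equation}
Identities and inequalities between functions are understood on the set $X\subset A$ where $\phi$ and $G$ are both finite.

Subgradients of $F$ are sampled as $g_n=g(x_n,\xi_n)$, where $\xi_1,\xi_2,\dots$ are independent copies of a random variable $\xi$ and
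\begin{equation}\label{unbiased}
 \mathbb E_\xi\, g(x,\xi)\in\partial F(x).
\end{equation}
As in \cite{SX}, we take the iteration to be well defined, so that $x_n\in X\cap A^o$ is a measurable function of $\xi_1,\dots,\xi_{n-1}$.

\section{Regularized Dual Averaging and Forward-Backward Splitting}\label{models}
This section motivates the proof, which will use only the two definitions \eqref{ell} and \eqref{tangent} from it. Let
\begin{equation}\label{ell}
 \ell_n(z)=\langle g_n,z-x_n\rangle+G(z)-G(x_n).
\end{equation}
Up to a constant this is the lower bound of \cite{Xiao}. If $g_n\in\partial F(x_n)$, then $f(x_n)-f(z)\le-\ell_n(z)$. The task is therefore to bound $\sum_is_i\ell_i$ from below.

Both classical methods choose $x_n$ to minimize $L_n+\alpha_n\phi$, where $\alpha_n>0$ and $L_n$ is a convex model with $L_1=0$. The optimality condition says that the affine function
\begin{equation}\label{tangent}
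 T_n(z)=L_n(x_n)-\alpha_n\langle\nabla\phi(x_n),z-x_n\rangle
\end{equation}
is a tangent of $L_n$ at $x_n$. RDA keeps the whole model and sets $L_{n+1}=L_n+s_n\ell_n$. Forward-backward splitting keeps only the tangent and sets $L_{n+1}=T_n+s_n\ell_n$. Indeed, when $\alpha_n\equiv1$ the function $T_n+s_n\ell_n+\phi$ differs by a constant from the familiar objective $s_n\ell_n+D_\phi(\cdot,x_n)$. We will see that XRDA takes a convex combination of these two updates.

\section{Convergence of Extended Regularized Dual Averaging}\label{xrda}
Given positive sequences $s_n$ and $\alpha_n$ and averaging parameters $\mu_n$, the XRDA method \cite{SX} sets $x_{\frac12}=x_1$ and $\gamma_1=0$ and iterates
\begin{align}
 \nabla\phi(x_n')&=(1-\mu_n)\nabla\phi(x_{n-\frac12})+\mu_n\nabla\phi(x_n),\label{average}\\
 \nabla\phi(x_{n+\frac12})&=\frac{\alpha_n}{\alpha_{n+1}}\nabla\phi(x_n')+\Big(1-\frac{\alpha_n}{\alpha_{n+1}}\Big)\nabla\phi(x_1)-\frac{s_n}{\alpha_{n+1}}g_n,\label{forward}\\
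 \nabla\phi(x_{n+1})&\in\nabla\phi(x_{n+\frac12})-\frac{\gamma_{n+1}}{\alpha_{n+1}}\partial G(x_{n+1}),\qquad\gamma_{n+1}=(1-\mu_n)\gamma_n+s_n.\label{backward}
\end{align}
In each line the coefficients of $\nabla\phi$ on the right add up to one. Adding an affine function to $\phi$ or a constant to $G$ therefore leaves the iterates unchanged, which justifies \eqref{normal}.

\begin{theorem}[Siegel and Xu {\cite[Theorem 1]{SX}}]\label{main}
Let $x_n$ be generated by \eqref{average}--\eqref{backward}, where $x_1$ minimizes $G$ and
\[
 0\le\mu_n\le1,\qquad\alpha_n\le\alpha_{n+1},\qquad s_{n+1}\le s_n.
\]
Suppose that the samples satisfy \eqref{unbiased} and $\mathbb E_\xi\|g(x,\xi)\|_{V^*}^2\le M^2$, and let $x^*$ minimize $f$ over $A$. Put $S_n=\sum_{i=1}^ns_i$ and $\bar x_n=S_n^{-1}\sum_{i=1}^ns_ix_i$. Then both $\mathbb E\big(f(\bar x_n)-f(x^*)\big)$ and $\mathbb E\big(\min_{i\le n}f(x_i)-f(x^*)\big)$ are at most
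\begin{equation}\label{bound}
 S_n^{-1}\left(\alpha_nD_\phi(x^*,x_1)+\frac{M^2}{2\sigma}\sum_{i=1}^n\frac{s_i^2}{\alpha_i}\right).
\end{equation}
\end{theorem}

In \cite{SX} the condition on $\mu_n$ is written as $0\le t_n\le\gamma_n$ with $t_n=\mu_n\gamma_n$. This is the same condition, since $\gamma_n>0$ for $n\ge2$ and $\mu_1$ has no effect on the iteration. The hypothesis $\|g(x,\xi)\|_{V^*}\le M$ made there implies our moment bound.

\begin{proof}
We first fix the samples, put $c_n=s_n^2\|g_n\|_{V^*}^2/(2\sigma\alpha_n)$, and show that
\begin{equation}\label{pathwise}
 -\sum_{i=1}^ns_i\ell_i(z)\le\alpha_n\phi(z)+\sum_{i=1}^nc_i\qquad\text{for all }z\in X.
\end{equation}
With $\ell_n$ and $T_n$ given by \eqref{ell} and \eqref{tangent}, define
\[
 L_1=0,\qquad L_{n+1}=(1-\mu_n)L_n+\mu_nT_n+s_n\ell_n.
\]
By \eqref{average}, \eqref{forward} and \eqref{normal}, the vectors $y_n=\alpha_n\nabla\phi(x_{n-\frac12})$ obey the matching recursion
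\[
 y_1=0,\qquad y_{n+1}=(1-\mu_n)y_n+\mu_n\alpha_n\nabla\phi(x_n)-s_ng_n,
\]
so by induction $L_n=\gamma_nG-\langle y_n,\cdot\rangle+\text{const}$. For $n\ge2$ the backward step \eqref{backward} reads $-\alpha_n\nabla\phi(x_n)\in\gamma_n\partial G(x_n)-y_n$. Thus the slope of $T_n$ is a subgradient of $L_n$ at $x_n$, which gives $T_n\le L_n$. For $n=1$ both functions vanish. Since $0\le\mu_n\le1$, we obtain
\begin{equation}\label{sandwich}
 T_n+s_n\ell_n\ \le\ L_{n+1}\ \le\ L_n+s_n\ell_n.
\end{equation}

Let $r_n=\alpha_n\phi-s_nG$ and $m_n=L_n(x_n)+r_n(x_n)$. By \eqref{normal} and the monotonicity of $\alpha_n$ and $s_n$, we have $m_1=0$ and $r_n\le r_{n+1}$. When $r_n$ is added to the left inequality in \eqref{sandwich}, the terms $s_nG(z)$ cancel and we get
\begin{equation}\label{step}
 L_{n+1}(z)+r_n(z)\ \ge\ m_n+\alpha_nD_\phi(z,x_n)+s_n\langle g_n,z-x_n\rangle\ \ge\ m_n-c_n.
\end{equation}
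The last step uses \eqref{strong} and $\frac{\sigma\alpha_n}{2}u^2-s_n\|g_n\|_{V^*}u\ge-c_n$ with $u=\|z-x_n\|_V$. Taking $z=x_{n+1}$ gives $m_{n+1}\ge m_n-c_n$ for every $n$, so the right side of \eqref{step} is at least $-\sum_{i=1}^nc_i$. By the right inequality in \eqref{sandwich} and $G\ge0$, its left side is at most $\sum_{i=1}^ns_i\ell_i(z)+\alpha_n\phi(z)$. This proves \eqref{pathwise}.

It remains to take expectations. We may assume that $\phi(x^*)=D_\phi(x^*,x_1)$ is finite, and then $x^*\in X$ because $f(x^*)\le f(x_1)<\infty$. Let $R_n=-\sum_{i=1}^ns_i\ell_i(x^*)$, with $R_0=0$. By \eqref{pathwise}, $R_n$ is bounded above by an integrable random variable whose mean is at most $S_n$ times \eqref{bound}. We may therefore integrate over $\xi_n$ first, and \eqref{unbiased} gives
\[
 \mathbb E_{\xi_n}R_n\ge R_{n-1}+s_n\big(f(x_n)-f(x^*)\big).
\]
The last term is nonnegative, so by induction each $R_n$ is integrable and
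\[
 \mathbb E\sum_{i=1}^ns_i\big(f(x_i)-f(x^*)\big)\le\mathbb ER_n.
\]
The theorem follows, since $\min_{i\le n}f(x_i)$ and, by convexity, $f(\bar x_n)$ are at most $S_n^{-1}\sum_{i=1}^ns_if(x_i)$.
\end{proof}

\section{Conclusion}
We have proved the convergence theorem for XRDA directly from the iteration, using only the subgradient inequality and the definition of strong convexity. The update rule enters the estimate only through \eqref{sandwich}, which says that the new model retains at least as much as forward-backward splitting would and at most as much as RDA would. This explains why the error bound does not depend on the backward step size. It also shows that the same bound holds for any other rule whose models and iterates satisfy \eqref{sandwich}, provided that $x_{n+1}$ depends only on $\xi_1,\dots,\xi_n$.

\end{document}
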